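# Near-Minimax Distributed Tracking of a Slowly Moving Minimizer without Strong Convexity under Unknown-but-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $n$ sensors follows the moving minimizer of the average of their losses on $\mathbb R^d$. The sensors observe only function values. The measurement errors have level $c_v$ and are independent of the current test perturbation, but are otherwise arbitrary. Links are random, directed and noisy. The losses have $M$-Lipschitz gradients, and the minimizer moves by at most $\delta$ per step. The average loss is convex and exceeds its minimum by at least $\varphi(r)$ at distance $r$ from the minimizer. The function $\varphi$ is unknown, is quadratic at infinity, and may be arbitrarily flat at zero. We construct a consensus algorithm based on simultaneous perturbation stochastic approximation (SPSA). For small $\delta$, its steady-state root-mean-square error is at most $4\varphi^{-1}(Cd^5\ln^{6/5}(1/\delta)\,\varepsilon_*)$, where $\varepsilon_*=M^{1/5}(c_v^2\delta/n)^{2/5}$. If $d\ge2$ and $\varphi(r)/r^2$ is nondecreasing and at most $M/26$, we prove a lower bound for all algorithms that matches this up to logarithms and a polynomial in $d$. For growth of order $p\ge2$, the minimax exponent of $\delta/n$ is then $2/(5p)$. These results replace the bound of Granichin, Erofeeva, Ivanskiy and Jiang, which we show does not hold as stated.**

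***Index Terms*—Distributed tracking, SPSA, consensus, arbitrary noise, growth condition, ellipsoid method, minimax lower bound.**

## I. Introduction

In many sensor networks no single node has enough information to locate the object of interest, although the nodes together do. The task can be written as minimization of an average of local losses. When the object moves, old measurements lose their value, and the natural performance index is the error that remains in the steady state.

If only noisy values of the losses are available, a standard tool is Spall's SPSA [2]. Its randomized measurement points remove the effect of errors that are biased, dependent or deterministic. Granichin and Amelina [3] bounded its tracking error for one strongly convex loss. Granichin, Erofeeva, Ivanskiy and Jiang [1] combined SPSA with consensus over random noisy links, aiming to dispense with strong convexity. Weighted and accelerated variants appear in [4]–[6].

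Strong convexity also underlies related work. Akhavan, Pontil and Tsybakov [7] treat a static distributed problem with adversarial measurement errors and exact communication. Cutler, Drusvyatskiy and Harchaoui [8] study tracking with stochastic gradients.

For general convex losses, the results we know of concern regret [9], [10]. In particular, Liu et al. [10] obtain regret of order $P^{1/3}T^{2/3}$ over $T$ steps for path length $P$. This corresponds to an average excess loss of order $\delta^{1/3}$. For one agent with smooth bounded losses on a bounded domain, restarting a $\sqrt T$-regret method such as [11] balances $T^{-1/2}$ against $(\delta T)^2$ and gives $\delta^{2/5}$, up to logarithms. We use the same balance and do not claim it as new. It does not say what a noisy network can achieve, or how accurately the minimizer itself can be located.

**Contributions.** We determine that accuracy, up to logarithms, for slow drift in each fixed dimension $d\ge2$.

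1. Theorem 1 bounds the mean-square error of every sensor at all large times, on an unbounded domain. Only the average loss must be convex. It must satisfy a growth condition that the algorithm does not know and that may be arbitrarily flat at the minimizer. For small drift, the squared noise level is divided by $n$, even if the errors of different sensors are dependent. The topology and link noise enter only a term of higher order in $\delta$.
2. Theorem 2 gives a nearly matching lower bound for $d\ge2$, under a regularity condition on the growth function. It also covers centralized algorithms. For growth $r^p$, balancing the drift against the time $r^{-2p}$ needed to distinguish two fixed losses would suggest an error of order $\delta^{1/(2p+1)}$. Theorem 2 shows that this is unattainable for $p>2$. The correct exponent is $2/(5p)$, because small motions in a steep direction can hide a large displacement in a flat one.
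3. We show that the bound in [1, Theorem 1] is not valid as stated, even for strongly convex losses (Remark 1).

Several ingredients are known. Kernel-weighted randomized differences go back to Polyak and Tsybakov [12]. Shallow cuts, cutting-plane methods based on function values, and confidence boosting by medians go back to Nemirovski and Yudin [13]. Noisy cutting-plane methods for a fixed loss appear in [14], [15]. Our Lemma 1 is related to the convex minorants of [11], [15], [16]. It extracts a cut from one nonadaptive batch, which lets the loss change between batches and keeps communication rare. The lower bound compares two mixtures, as in [17]. It uses a complex translation and a transfer operator, both familiar from statistical mechanics (see [18] for the former).

Section II fixes notation, and Section III states the problem. Section IV contains the algorithm, the assumptions and the theorems. Section V concludes. The proofs are in the Appendix.

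## II. Preliminaries

We work with a filtration $(\mathcal F_t)$, where $\mathcal F_t$ contains everything that has happened up to and including instant $t$, and $\mathcal F_0$ is trivial. Conditional expectation is written $\mathbb E_{\mathcal F_t}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $B(\mathbf x,r)$ is a closed ball, and $\mathbf e_l$ is a coordinate vector. The letter $C$ denotes absolute constants that may differ between formulas.

### A. Concepts of Graph Theory

The sensors form the set $\mathcal N=\{1,\dots,n\}$. A directed edge $(j,i)$ allows $j$ to transmit to $i$. We fix a strongly connected directed graph $\mathcal G$ on $\mathcal N$ and an integer $D\in[1,n]$ that bounds its diameter. Each sensor knows its in-neighbors in $\mathcal G$. The graph need not be balanced.

### B. Network Topology Constraints

At instant $t$ only the edges of a random graph $\mathcal G_t$ are available. Our algorithm uses no other edges. It therefore respects any cost constraint satisfied by these graphs, including the averaged constraint of [1].

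## III. Distributed Tracking

### A. Non-stationary Mean-risk Functional

At instant $t$, sensor $i$ selects a point $\mathbf x_t^i\in\mathbb R^d$ and observes

$$y_t^i=f^i_{\xi_t}(\mathbf x_t^i)+v_t^i. \tag{1}$$

Here $\xi_t$ is an uncontrolled parameter, random or deterministic, and $v_t^i$ is a measurement error. Every sensor has to estimate the minimizer $\theta_t$ of

$$F_t(\mathbf x)=\frac1n\sum_{i\in\mathcal N}\mathbb E_{\mathcal F_{t-1}}f^i_{\xi_t}(\mathbf x). \tag{2}$$

This is the functional of [1] divided by $n$. We put $\theta_0=\theta_1$ and call the pair of instants $(2k-1,2k)$ *iteration* $k$.

### B. Communication Network

At instant $t$, sensor $j$ broadcasts one vector $\mathbf m_t^j\in\mathbb R^d$. Sensor $i$ receives $\mathbf m_t^j+\mathbf w_t^{i,j}$ if $(j,i)$ is an edge of $\mathcal G_t$, and zero otherwise. All our messages have norm at most one, so the link noise is not overcome by amplification.

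### C. Example

Let unit vectors $\mathbf a^1,\dots,\mathbf a^n$ span $\mathbb R^d$. For a deterministic trajectory $\theta_t$, let $f_t^i(\mathbf x)=\chi^i(\langle\mathbf a^i,\mathbf x-\theta_t\rangle)$. Some sensors have the response $\chi^i(s)=s^2/2$. The others are insensitive to small deviations: $\chi^i$ and its derivative vanish at zero, and $(\chi^i)''(s)=\min(s^2,1)$.

If the sensors of the first kind do not span $\mathbb R^d$, then $F_t$ is not strongly convex. It still grows at least like $\varphi_4(\|\mathbf x-\theta_t\|)$ for some $\mu>0$, where

$$\varphi_p(r)=\mu\min(r^p,r^2),\qquad p\ge2. \tag{3}$$

## IV. Main Result

### A. SPSA-based Consensus Algorithm

The algorithm uses the constants $M,\delta,c_v,g_0,g_1,g_2,q,\sigma_w$ of Section IV-B and a radius $R>0$. It does not use the growth function. Put

$$\sigma^2=\frac{c_v^2+\delta^2(g_0^2+g_1^2R^2)}{n}+R^2(g_2+MR)^2,$$

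$$\vartheta=\frac{nD(1+\sigma_w^2)}{q},\qquad \Lambda=\Big\lceil\log_2\Big(4nd\Big(1+\frac{\sigma}{M\delta^2}\Big)\Big)\Big\rceil,\qquad \beta=\frac1{16d^2}. \tag{4}$$

*Perturbations.* The test perturbations $\boldsymbol\Delta_k^i$ have density $P(\mathbf u)=\prod_l\cos^2(\pi u_l/2)$ on $[-1,1]^d$. We use $2d$ kernels, indexed by $\iota=(l,\pm)$:

$$\mathbf K_{l,\pm}(\mathbf u)=(1\pm u_l)\,\mathbf S(\mathbf u)\mp\mathbf e_l,\qquad \mathbf S(\mathbf u)=\pi\big(\tan\tfrac{\pi u_1}2,\dots,\tan\tfrac{\pi u_d}2\big)^{\mathrm T}.$$

*Levels.* The same procedure runs at levels $j=0,1,\dots$ Level $0$ produces the estimates, and each higher level tells the level below it where to search. Level $j$ owns the iterations whose index is an odd multiple of $2^j$, so only $O(\log t)$ levels have started by time $t$. Its parameters are

$$R_j=4^jR,\quad \sigma_j=16^j\sigma,\quad \delta_j=2^{j+2}\delta,\quad \Lambda_j=(j+1)\Lambda,\quad m_j=5\Lambda_j,\quad N_j=24d^2\Lambda_j,$$

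$$T_j=\Big\lceil\big(\sigma_j/(M\delta_j^2\Lambda_j^{7/2})\big)^{2/5}\Big\rceil,\qquad \tau_j=\lceil C_0d^2\Lambda_j^2\vartheta\rceil,$$

$$L_j=2^{j+2}m_jN_j(T_j+\tau_j),\qquad b_j=\delta L_j,\qquad \eta_j=2^{16}d^3\sigma_j\sqrt{N_j/T_j}. \tag{5}$$

The absolute constant $C_0$ is fixed in Lemma 3.

The *epochs* of level $j$ are the time intervals $((s-1)L_j,sL_j]$, $s=1,2,\dots$ The iterations that the level owns in one epoch are divided into $m_j$ *runs*. Each run has $N_j$ *phases* of $T_j+\tau_j$ iterations. Sensors idle when necessary to keep this schedule, and they break ties by a common rule.

At the start of an epoch, each sensor takes as its *origin* $\mathbf o$ its latest output at level $j+1$. If there is none, it takes $\mathbf o=0$.

*One run.* We omit the index $j$. Each sensor keeps an ellipsoid $\mathbf c+AB(0,1)$, initially with $\mathbf c=\mathbf o$ and $A=RI$. A phase consists of the following steps.

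1. If $\|\mathbf c-\mathbf o\|>R$, set $\mathbf p=A^{\mathrm T}(\mathbf c-\mathbf o)$ and go to Step 4. Otherwise, if $\|A\|>4dR$, choose a unit vector $\mathbf u$ with $\|A^{\mathrm T}\mathbf u\|=\|A\|$, set $\mathbf p=A^{\mathrm T}\mathbf u$, and go to Step 4.
2. During $T$ iterations, measure at $\mathbf x_{2k-1}^i=\mathbf c$ and $\mathbf x_{2k}^i=\mathbf c+\beta A\boldsymbol\Delta_k^i$. For every $\iota$ compute
$$\hat{\mathbf p}_\iota^i=\frac1{\beta T}\sum_k(y_{2k}^i-y_{2k-1}^i)\,\mathbf K_\iota(\boldsymbol\Delta_k^i). \tag{6}$$
Clip each coordinate to $[-n\sqrt T\eta,\,n\sqrt T\eta]$ and round it to the nearest multiple of $\eta/\sqrt d$. The results form the *packet* of sensor $i$.
3. During $\tau$ iterations, exchange packets by the protocol of Lemma 3. Average the $n$ packets, and let $\mathbf p$ be the longest of the $2d$ averaged vectors. If $\|\mathbf p\|\le8d(\eta+Mb^2)$, stop the run and return $\mathbf c$.
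4. With $\mathbf n=\mathbf p/\|\mathbf p\|$, replace $(\mathbf c,A)$ by
$$\mathbf c^+=\mathbf c-\frac{2d-1}{4d(3d+1)}A\mathbf n,\qquad A^+=\sqrt{1+\frac7{36d^2}}\;A\Big(I-\Big(1-\sqrt{\tfrac{3d}{3d+1}}\Big)\mathbf n\mathbf n^{\mathrm T}\Big). \tag{7}$$

A run that never stops returns $\mathbf o$. The *output* of an epoch is the coordinatewise median of the $m$ returned points, and it becomes available at the end of the epoch. The estimate $\hat\theta_t^i$ is the latest output of sensor $i$ at level $0$, or zero if there is none.

### B. Main Assumptions

The following conditions hold for all $i$, $t$, $k$ and $\mathbf x$.

**1:** The function $F_t$ is convex, and
$$F_t(\mathbf x)-F_t(\theta_t)\ge\varphi(\|\mathbf x-\theta_t\|).$$
Here $\varphi$ is continuous and strictly increasing, $\varphi(0)=0$, and $\liminf_{r\to\infty}\varphi(r)/r^2>0$.

**2:** Every gradient $\nabla f_\xi^i$ is $M$-Lipschitz.

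**3:** $\mathbb E_{\mathcal F_{t-1}}\|\nabla f_{\xi_t}^i(\theta_t)\|^2\le g_2^2$.

**4:** a) $\|\theta_t-\theta_{t-1}\|\le\delta$, where $\delta>0$.

b) $\mathbb E_{\mathcal F_{2k-2}}|f^i_{\xi_{2k}}(\mathbf x)-f^i_{\xi_{2k-1}}(\mathbf x)|^2\le\delta^2(g_0^2+g_1^2\|\mathbf x-\theta_{2k-2}\|^2)$.

**5:** The graphs $\mathcal G_t$ are identically distributed, and $\mathcal G_t$ is independent of $\mathcal F_{t-1}$. Each edge of $\mathcal G$ belongs to $\mathcal G_t$ with probability at least $q>0$.

**6:** $\mathbb E_{\mathcal F_{2k-2}}(v_{2k}^i-v_{2k-1}^i)^2\le c_v^2$. This holds, in particular, if $|v_{2k}^i-v_{2k-1}^i|\le c_v$.

**7:** Given $\mathcal F_{t-1}$ and $\mathcal G_t$, each $\mathbf w_t^{i,j}$ has mean zero and second moment at most $\sigma_w^2$.

**8:** The vectors $\boldsymbol\Delta_k^1,\dots,\boldsymbol\Delta_k^n$ are mutually independent. They are jointly independent of the $\sigma$-algebra generated by $\mathcal F_{2k-1}$, $\xi_{2k}$ and $v_{2k}^1,\dots,v_{2k}^n$.

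The numbering follows [1]. Unlike [1], we do not require the local losses to be convex or to share a minimizer. On the other hand, we add the growth condition, state the moment bounds conditionally, and use only the pathwise form of the drift bound. Remark 1 shows that some condition identifying $\theta_t$ has to be added.

### C. Analysis of the Estimation Accuracy

*Definition 1.* The estimates have the *asymptotic upper bound* $\bar L$ if
$$\limsup_{t\to\infty}\Big(\mathbb E\max_{i\in\mathcal N}\|\hat\theta_t^i-\theta_t\|^2\Big)^{1/2}\le\bar L.$$

The stacked residual used in [1] then has the bound $\sqrt n\,\bar L$.

With a sufficiently large absolute constant $C_1$, denote

$$\varepsilon=C_1\Big(d^5\Lambda^{6/5}M^{1/5}(\sigma^2\delta)^{2/5}+d^9\Lambda^8M(\vartheta\delta)^2\Big),\qquad \varepsilon_*=M^{1/5}\Big(\frac{c_v^2\delta}{n}\Big)^{2/5}. \tag{8}$$

**Theorem 1.** *Let Assumptions 1–8 hold, and let*
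$$\varphi(4^jR/24)\ge16^j\varepsilon\quad\text{for all }j\ge0. \tag{9}$$
*Then the estimates of Section IV-A have the asymptotic upper bound*
$$\bar L=4\varphi^{-1}(\varepsilon).$$

*With the other parameters fixed, (9) holds for all sufficiently small $\delta$. If $c_v>0$ and $R$ solves $R(g_2+MR)=c_v/\sqrt n$, then for all sufficiently small $\delta$,*
$$\bar L\le4\varphi^{-1}\big(Cd^5\ln^{6/5}(1/\delta)\,\varepsilon_*\big). \tag{10}$$

In the next theorem, an *algorithm* is any randomized rule that chooses $n$ measurement points per instant from all earlier measurements and forms an estimate $\hat\theta_t$ from all measurements up to $t$. This includes every distributed algorithm, since the rule can simulate the links.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$. Let $\varphi$ be as in Assumption 1, with $\varphi(r)/r^2$ nondecreasing and at most $M/26$. Suppose that*
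$$\delta\le\tfrac12,\qquad M\delta^2\sqrt n\le c_0c_v,\qquad \varepsilon_*\le\min\{\varphi(1),\,g_0^2/M\}. \tag{11}$$
*Let the errors $v_t^i$ be independent centered Gaussian variables with variance $c_v^2/2$, as Assumption 6 permits. Then for every algorithm there are deterministic losses $f_t^1=\dots=f_t^n=F_t$ that satisfy Assumptions 1–4 with $g_1=g_2=0$, and for which*
$$\limsup_{t\to\infty}\big(\mathbb E\|\hat\theta_t-\theta_t\|^2\big)^{1/2}\ge\frac1{30}\,\varphi^{-1}\Big(\frac{c_0\,\varepsilon_*}{\ln^3(1/\delta)}\Big).$$

Let $L^*$ be the infimum of the asymptotic upper bounds that one distributed algorithm can guarantee over all problems satisfying the assumptions with given constants. Substituting (3) into the two theorems gives the following.

**Corollary 1.** *Let $d\ge2$ and $c_v,g_0>0$. Let $\varphi=\varphi_p$ with $p\ge2$ and $\mu\le M/26$. For all sufficiently small $\delta$,*
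$$\frac{1}{C\ln^{3/p}(1/\delta)}\;\le\;\frac{L^*}{\mu^{-1/p}M^{1/(5p)}\,(c_v^2\delta/n)^{2/(5p)}}\;\le\;Cd^{5/p}\ln^{6/(5p)}(1/\delta).$$
*The algorithm attaining the upper bound does not depend on $p$ or $\mu$.*

*Remarks.* 1. The bound (13) of [1] cannot hold under the assumptions made there. The losses $f^i\equiv0$ satisfy those assumptions with any constant $\theta_t=\theta$, while neither the data nor the bound depend on $\theta$. The gap is in inequality (16) of [1]. It applies the spectral gap of the Laplacian to all error vectors, including those on which the sensors agree.

Adding strong convexity does not restore the formula. In the notation of [1], take $\sigma_w=0$ and let $\alpha\to0$ with $\alpha\gamma=\bar\lambda_2/c_m$. Conditions (11)–(12) there hold for small $\alpha$, and the bound (13) there tends to $\delta$ times a constant depending only on the network. However, the losses constructed for our Theorem 2 are strongly convex, and for $p=2$ they force an error of order at least $\delta^{1/5}\ln^{-3/2}(1/\delta)$.

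2. If $\varphi(r)/r^2$ is nondecreasing, then $\varphi^{-1}(\lambda s)\le\sqrt\lambda\,\varphi^{-1}(s)$ for $\lambda\ge1$. Hence, for every $\varphi$ covered by Theorem 2, the bound (10) and the lower bound differ by a factor of at most $Cd^{5/2}\ln^{21/10}(1/\delta)$. This includes growth that is flatter at zero than every power.

3. Level $0$ accounts for the error in Theorem 1. The higher levels provide recovery after rare estimation or decoding failures. Some such mechanism is needed because neither time nor the trajectory is bounded.

## V. Conclusion

Strong convexity is not needed for distributed tracking from function values under unknown-but-bounded errors and noisy random links. For smooth losses, a convex average with growth $\varphi$ as in Assumption 1 suffices. Under the conditions of Theorem 2, with slow drift and fixed $d\ge2$, the best possible steady-state error is $\varphi^{-1}(M^{1/5}(c_v^2\delta/n)^{2/5})$ up to logarithms.

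We have not optimized the constants or the powers of $d$, and we report no numerical experiments. The lower bound does not cover $d=1$. Drift that is bounded only in mean square is not treated.

## Appendix

### A. Auxiliary Lemmas

Let $\boldsymbol\Delta$ have density $P$. For a continuously differentiable function $h$, define
$$\mathbf p_{l,\pm}(h)=\mathbb E\big[(1\pm\Delta_l)\nabla h(\beta\boldsymbol\Delta)\big].$$
We have $\mathbf K_{l,\pm}P=-\nabla\big((1\pm u_l)P\big)$, and $P$ vanishes on the boundary of the cube. Also $\mathbb E\|\mathbf S(\boldsymbol\Delta)\|^2=\pi^2d$. Integration by parts and the triangle inequality give

$$\mathbb E\mathbf K_\iota(\boldsymbol\Delta)=0,\qquad \mathbb E\big[h(\beta\boldsymbol\Delta)\mathbf K_\iota(\boldsymbol\Delta)\big]=\beta\,\mathbf p_\iota(h),\qquad \mathbb E\|\mathbf K_\iota(\boldsymbol\Delta)\|^2\le(2\pi\sqrt d+1)^2\le64d. \tag{12}$$

**Lemma 1.** *If $h$ is also convex, then for every $\iota$ and every $\mathbf z\in\mathbb R^d$,*
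$$h(\mathbf z)\ge h(0)+\langle\mathbf p_\iota(h),\mathbf z\rangle-\frac1{8d}\max_{\iota'}\|\mathbf p_{\iota'}(h)\|.$$

*Proof.* Put $\mathbf X=\beta\boldsymbol\Delta$ and $\ell=h(0)-h(\mathbf X)+\langle\nabla h(\mathbf X),\mathbf X\rangle$. By convexity, $\ell\ge0$ and
$$h(\mathbf z)\ge h(0)+\langle\nabla h(\mathbf X),\mathbf z\rangle-\ell.$$
Multiply by $1\pm\Delta_l$, which lies in $[0,2]$ and has mean one, and take expectations. This gives $h(\mathbf z)\ge h(0)+\langle\mathbf p_\iota(h),\mathbf z\rangle-2\mathbb E\ell$.

Jensen's inequality gives $\mathbb Eh(\mathbf X)\ge h(0)$. Therefore
$$\mathbb E\ell\le\mathbb E\langle\nabla h(\mathbf X),\mathbf X\rangle=\frac\beta2\sum_l\langle\mathbf e_l,\mathbf p_{l,+}(h)-\mathbf p_{l,-}(h)\rangle\le\beta d\max_{\iota'}\|\mathbf p_{\iota'}(h)\|.$$
It remains to note that $2\beta d=1/(8d)$. □

The next lemma is the classical shallow cut. We include a proof for our constants.

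**Lemma 2.** *The ellipsoid defined by (7) contains every point $\mathbf c+A\mathbf z$ with $\|\mathbf z\|\le1$ and $\langle\mathbf n,\mathbf z\rangle\le1/(2d)$. Moreover, $|\det A^+|\le e^{-1/(24d)}|\det A|$.*

*Proof.* Let $\lambda=1/(3d)$, $\gamma=1/(2d)$ and $s=\langle\mathbf n,\mathbf z\rangle\in[-1,\gamma]$. Then $\|\mathbf z\|^2+\lambda(s+1)(s-\gamma)\le1$. Completing the square gives
$$\|\mathbf z-s\mathbf n\|^2+(1+\lambda)\Big(s+\frac{\lambda(1-\gamma)}{2(1+\lambda)}\Big)^2\le1+\lambda\gamma+\frac{\lambda^2}4=1+\frac7{36d^2}.$$
This is the ellipsoid (7). The squared ratio of the determinants is
$$\frac{(1+7/(36d^2))^d}{1+\lambda}\le\exp\Big(\frac7{36d}-\lambda+\frac{\lambda^2}2\Big)\le e^{-1/(12d)}.\qquad\square$$

**Lemma 3.** *If $C_0$ is large enough, there is a protocol with messages $\pm\mathbf e_1$ that delivers all packets of a level-$j$ phase to all sensors within $\tau_j$ iterations. Its failure probability, conditional on the past, is at most $2^{-10}/N_j$.*

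*Proof.* By (4) and (5), the numbers $n$, $d$ and $T_j$ are at most $2^{\Lambda_j}$. A rounded coordinate takes at most $2n\sqrt{dT_j}+3$ values, so a packet has at most $Cd^2\Lambda_j$ bits.

Each sensor keeps a table with $n$ slots, each holding a packet and a flag that marks the slot as filled. Empty slots hold zeros. In each of $D$ rounds, the sensor broadcasts its table and then fills its empty slots from the tables of its in-neighbors in $\mathcal G$. If no bit is decoded wrongly, all tables are complete and correct at the end.

A bit is sent as $\pm\mathbf e_1$ during an odd number $\ell$ of blocks, each of $u=\lceil8(1+\sigma_w^2)/q\rceil$ instants. The receiver adds the first coordinates received in each block, takes the sign of each sum, and decides by majority.

On an edge of probability $q'\ge q$, a block sum has conditional mean $\pm uq'$ and conditional variance at most $uq'(1+\sigma_w^2)$, by Assumptions 5 and 7. Chebyshev's inequality bounds the conditional probability of a wrong or zero sign by $1/8$. The majority is therefore wrong with probability at most $2^\ell8^{-\ell/2}=2^{-\ell/2}$.

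Both $N_j$ and the number of bit receptions are at most $2^{C\Lambda_j}$, so some $\ell\le C\Lambda_j$ suffices. The total duration is at most $D\cdot Cnd^2\Lambda_j\cdot\ell u\le Cd^2\Lambda_j^2\vartheta$. □

### B. Proof of Theorem 1

*Step 1: Scales.* Put
$$\varepsilon_j=11d(\eta_j+Mb_j^2),\qquad r_j=\varphi^{-1}(\varepsilon_j).$$
Substituting (5), we obtain
$$\varepsilon_j\le C\Big(d^5\Lambda_j^{6/5}M^{1/5}(\sigma_j^2\delta_j)^{2/5}+d^9\Lambda_j^8M(\vartheta\delta_j)^2\Big).$$
The two terms depend on $j$ through the factors $(j+1)^{6/5}2^{18j/5}$ and $(j+1)^84^j$. Both are at most $C16^j$, so $\varepsilon_j\le16^j\varepsilon$ if $C_1$ is large enough.

Assumptions 1 and 2 imply $\varphi(r)\le Mr^2/2$. Together with $\varepsilon_j\ge11Mb_j^2$ and (9), this gives
$$4b_j\le r_j\le R_j/24. \tag{13}$$
Since $\sigma\ge MR^2$ and $b_j\ge\delta_j$, definition (4) also gives
$$R^2\le2^\Lambda\delta^2,\qquad \ln(R_j/b_j)<\Lambda_j. \tag{14}$$

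Consider an epoch $(t_0,t_0+L_j]$ and put $\theta^\circ=\theta_{t_0}$. Call the epoch *well started* if all sensors have the same origin $\mathbf o$ and $\|\mathbf o-\theta^\circ\|\le R_j/2$. Call it *successful* if all sensors have the same output and this output is within $5r_j/2$ of $\theta^\circ$.

In Steps 2–4 we condition on a well-started epoch and omit $j$ from the parameters (5) and from $r_j$. Throughout such an epoch, $\|\theta_t-\theta^\circ\|\le b$. Also $B(\theta^\circ,b)\subset B(\mathbf o,R)$.

*Step 2: Accuracy of a phase.* Suppose that all sensors enter a phase with the same $(\mathbf c,A)$ and reach the measurement step. Then $\|\mathbf c-\theta_t\|\le2R$ and $\|\beta A\boldsymbol\Delta_k^i\|\le R/4$. Expectations in this step are conditional on the start of the phase.

Write $y_{2k}^i-y_{2k-1}^i=U_k^i+V_k^i$, where
$$U_k^i=f^i_{\xi_{2k}}(\mathbf c+\beta A\boldsymbol\Delta_k^i)-f^i_{\xi_{2k}}(\mathbf c),\qquad V_k^i=f^i_{\xi_{2k}}(\mathbf c)-f^i_{\xi_{2k-1}}(\mathbf c)+v_{2k}^i-v_{2k-1}^i.$$
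By Assumptions 2, 4 and 6,
$$|U_k^i|\le\frac R4\big(\|\nabla f^i_{\xi_{2k}}(\theta_{2k})\|+3MR\big),\qquad \mathbb E(V_k^i)^2\le8\big(c_v^2+\delta^2(g_0^2+g_1^2R^2)\big).$$
By Assumption 8, the variables $V_k^i$ and the bound on $|U_k^i|$ are independent of the current perturbations. In particular, by (12), the vectors $V_k^i\mathbf K_\iota(\boldsymbol\Delta_k^i)$, $i\in\mathcal N$, are centered and mutually orthogonal in $L^2$.

Put $\mathbf Z_{k,\iota}=\frac1n\sum_i(U_k^i+V_k^i)\mathbf K_\iota(\boldsymbol\Delta_k^i)$. Assumption 3 and (12) give
$$\mathbb E\|\mathbf Z_{k,\iota}\|^2\le128d\Big(R^2(g_2+MR)^2+\frac8n\big(c_v^2+\delta^2(g_0^2+g_1^2R^2)\big)\Big)\le2^{10}d\sigma_j^2.$$
The last inequality holds because replacing the base radius by $R_j$ multiplies the expression for $\sigma^2$ by at most $256^j$.

Let $h_k(\mathbf z)=F_{2k}(\mathbf c+A\mathbf z)$, and let $h$ be the average of the $h_k$ over the $T$ measuring iterations. The function $h$ may be random, but it is convex on every sample path. By (12), $\mathbb E_{\mathcal F_{2k-1}}\mathbf Z_{k,\iota}=\beta\,\mathbf p_\iota(h_k)$. Orthogonality of martingale differences yields
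$$\mathbb E\sum_\iota\Big\|\frac1n\sum_i\hat{\mathbf p}_\iota^i-\mathbf p_\iota(h)\Big\|^2\le\frac{2d\cdot2^{10}d\sigma_j^2}{\beta^2T}=\frac{2^{19}d^6\sigma_j^2}{T}.$$
Thus one of these $2d$ errors exceeds $\eta/2$ with probability at most $2^{-11}/N$.

The same moment bounds, applied to individual sensors, give $\mathbb E\sum_{i,\iota}\|\hat{\mathbf p}_\iota^i\|^2\le2^{19}d^6n^2\sigma_j^2$. Hence clipping occurs with probability at most $2^{-13}/N$. Rounding moves each vector by at most $\eta/2$.

Combining these facts with Lemma 3, we find that the following holds except with probability $2^{-8}/N$: all sensors obtain the same $2d$ averages, and each is within $\eta$ of the corresponding $\mathbf p_\iota(h)$. Call such a phase *good*. In a good phase, Lemma 1 shows that the longest average $\mathbf p$ satisfies
$$h(\mathbf z)-h(0)\ge\langle\mathbf p,\mathbf z\rangle-\frac{\|\mathbf p\|}{8d}-2\eta\qquad\text{for }\|\mathbf z\|\le1. \tag{15}$$

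*Step 3: Accuracy of a run.* With probability at least $1-2^{-8}$, conditional on the start of the run, all its measuring phases are good. Assume this event. The sensors then keep identical ellipsoids.

We claim that these ellipsoids always contain $B(\theta^\circ,b)$. This is true initially. Let $\mathbf x=\mathbf c+A\mathbf z\in B(\theta^\circ,b)$ with $\|\mathbf z\|\le1$. By Lemma 2, it suffices to show that $\langle\mathbf p,\mathbf z\rangle\le\|\mathbf p\|/(2d)$ whenever (7) is applied. There are three cases.

- If $\|\mathbf c-\mathbf o\|>R$, then $\langle\mathbf p,\mathbf z\rangle=\langle\mathbf c-\mathbf o,\mathbf x-\mathbf c\rangle\le0$.
- If $\|\mathbf c-\mathbf o\|\le R$ and $\|A\|>4dR$, then $\langle\mathbf p,\mathbf z\rangle=\langle\mathbf u,\mathbf x-\mathbf c\rangle\le2R\le\|\mathbf p\|/(2d)$.
- Otherwise $\|\mathbf p\|>8d(\eta+Mb^2)$. For every $t$ in the epoch, $F_t(\mathbf x)-F_t(\mathbf c)\le F_t(\mathbf x)-F_t(\theta_t)\le2Mb^2$. Hence (15) gives
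$$\langle\mathbf p,\mathbf z\rangle\le\frac{\|\mathbf p\|}{8d}+2(\eta+Mb^2)\le\frac{\|\mathbf p\|}{2d}.$$

This proves the claim. If all $N$ phases ended with a cut, comparison of volumes would give $(b/R)^d\le e^{-N/(24d)}=e^{-d\Lambda_j}$, contrary to (14). So the run stops.

In the stopping phase, apply (15) at the point $\mathbf z$ corresponding to $\theta^\circ$. We obtain
$$\frac1T\sum_k\big(F_{2k}(\mathbf c)-F_{2k}(\theta_{2k})\big)\le\frac{Mb^2}2+\frac98\|\mathbf p\|+2\eta\le\varepsilon_j.$$
At least one summand is at most $\varepsilon_j$. By Assumption 1, the returned point is therefore within $r+b$ of $\theta^\circ$.

*Step 4: Accuracy of an epoch.* Suppose that at least $3m/4$ of $m$ points lie in a ball $B(\mathbf a,s)$, and let $\bar{\mathbf x}$ be their coordinatewise median. For each $l$, at least $m/4$ of the points in the ball satisfy $|x_l-a_l|\ge|\bar x_l-a_l|$. Summing squares gives $\frac m4\|\bar{\mathbf x}-\mathbf a\|^2\le ms^2$, so $\|\bar{\mathbf x}-\mathbf a\|\le2s$.

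More than $m/4$ runs fail with probability at most $2^m(2^{-8})^{m/4}=2^{-m}$. Outside this event, the median of every sensor is within $2(r+b)\le5r/2$ of $\theta^\circ$.

Success also requires the outputs to be *identical*. A failed run may return different points at different sensors, so this needs a separate argument. Sensors that start a run from the same origin can diverge only through a wrongly decoded bit, because estimation and clipping errors affect all of them equally. In Lemma 3, the number of phases in an epoch and the number of bit receptions per phase are at most $2^{C\Lambda_j}$, and $m=5\Lambda_j$. We may therefore choose $\ell\le C\Lambda_j$, and fix $C_0$ accordingly, so that the probability of any wrongly decoded bit in the whole epoch is at most $2^{-m}$. Consequently,
$$\mathbb P(\text{the epoch is well started but not successful})\le2^{1-m_j}. \tag{16}$$

Finally, every run returns a point within $R_j$ of the sensor's own origin, whatever happens. By the median bound, every output at level $j$ is within $2R_j$ of that origin.

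*Step 5: Combining the levels.* Fix a large $t$. Let $E_0$ be the last epoch of level $0$ completed by time $t$. Given $E_j$, with starting time $t_j$, let $E_{j+1}$ be the last epoch of level $j+1$ completed by time $t_j$. The chain ends at the first $J$ with $t_J<L_{J+1}$. It is deterministic, and
$$t-t_0\le2L_0,\qquad t_j-t_{j+1}\le2L_{j+1}.$$
In particular, $J\to\infty$ as $t\to\infty$.

The origin of $E_J$ is zero, and $\|\theta_{t_J}\|\le\|\theta_0\|+b_{J+1}\le\|\theta_0\|+R_J/24$. Hence $E_J$ is well started for large $t$. If $E_{j+1}$ is successful, its common output is within
$$\tfrac52r_{j+1}+2b_{j+1}\le3r_{j+1}\le R_j/2$$
of $\theta_{t_j}$, by (13). Then $E_j$ is well started.

If all epochs in the chain are successful, then $\max_i\|\hat\theta_t^i-\theta_t\|\le3r_0$. Otherwise, consider the event that $j$ is the largest index of an unsuccessful epoch. That epoch is well started, so the event has probability at most $2^{1-m_j}$ by (16). On this event,
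$$\max_i\|\hat\theta_t^i-\theta_t\|\le\sum_{l\le j}2R_l+\frac{R_j}2+\sum_{l\le j}2b_l\le4R_j.$$
Using (14), $\Lambda\ge3$ and $\delta\le r_0$, we conclude that
$$\mathbb E\max_i\|\hat\theta_t^i-\theta_t\|^2\le9r_0^2+32R^2\sum_{j\ge0}16^j2^{-5(j+1)\Lambda}\le9r_0^2+\delta^2\le10r_0^2.$$
Since $r_0\le\varphi^{-1}(\varepsilon)$, the first assertion follows.

As $\delta\to0$, we have $\varepsilon\to0$, while $\inf_{r\ge R/24}\varphi(r)/r^2>0$. So (9) holds for small $\delta$. For the stated choice of $R$ and small $\delta$, we have $c_v^2/n\le\sigma^2\le3c_v^2/n$ and $\Lambda\le C\ln(1/\delta)$, and the second term of $\varepsilon$ is smaller than the first. This gives (10). □

### C. Proof of Theorem 2

The symbols introduced in this proof are local to it.

*Step 1: Parameters.* Let $\zeta,\zeta'$ be independent standard Gaussian variables. By dominated convergence, there is an absolute constant $h\in(0,1/3]$ such that
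$$\mathbb E\big(e^{6h(1+|\zeta|+|\zeta'|)^2}-1\big)^2\le\frac1{100}. \tag{17}$$
Take $c_0\le h$ and put
$$N=\lceil1/\delta\rceil+1,\qquad K=\ln(100N),\qquad V=K/h,\qquad S=V\sqrt{2K},$$
$$T=\Big\lfloor\Big(\frac{hc_v}{M\delta^2\sqrt n}\Big)^{2/5}\Big\rfloor,\qquad b=\frac{\delta T}{4S},\qquad a=\frac{Mb^2}3,\qquad \rho=\frac{\varphi^{-1}(4a)}4.$$
By (11), $T\ge1$ and $h^{4/5}\varepsilon_*/4\le M\delta^2T^2\le\varepsilon_*$. Since $4a=M\delta^2T^2/(12S^2)$, a sufficiently small $c_0$ gives
$$\frac{c_0\varepsilon_*}{\ln^3(1/\delta)}\le4a\le\varepsilon_*. \tag{18}$$
In particular, $\rho\le1/4$. Also $\rho\ge b$, because $\varphi(4b)\le16Mb^2/26\le4a$.

*Step 2: The losses.* Let $\psi$ be the odd function whose derivative equals $1$ on $[0,S]$, decreases linearly to $0$ on $[S,5S]$, and vanishes afterwards. Then $|\psi|\le3S$, and $\psi'$ is $1/(4S)$-Lipschitz. With $u=x_1/\rho$ and $w=x_2/b$, define
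$$\Phi(\mathbf x;Y,U,\kappa)=a\Big[\frac{u^2+w^2}2-Y\psi(w)-\kappa\sin u\,\cos(w-U)\Big]+\frac M4(|x_1|-\rho)_+^2+\frac M4\sum_{l\ge3}x_l^2.$$

Let $|Y|\le S$ and $0\le\kappa\le1/4$. The Hessian of $\sin u\cos(w-U)$ has norm at most one. Hence the Hessian of the bracket with respect to $(u,w)$ lies between $I/2$ and $3I/2$ almost everywhere. Since $\rho\ge b$, the function $\Phi$ is strongly convex and has an $M$-Lipschitz gradient.

Let $u(\kappa)\in[0,1/4]$ solve $u=\kappa\cos u$. This function is $1$-Lipschitz, and $u(1/4)\ge0.24$. If $U=Y+\omega$ with $\omega\in\{0,\pi\}$, differentiation shows that the minimizer of $\Phi$ is
$$\theta=\big(\rho\,u(\kappa)\cos\omega,\;bY,\;0,\dots,0\big). \tag{19}$$

For $\mathbf z=\mathbf x-\theta$ and $r=\|\mathbf z\|$,
$$\Phi(\mathbf x)-\Phi(\theta)\ge\frac{az_1^2}{4\rho^2}+\frac M{12}\Big[\Big(|z_1|-\frac{5\rho}4\Big)_+^2+\sum_{l\ge2}z_l^2\Big]\ge\max\Big\{\frac{ar^2}{4\rho^2},\;\frac M{12}\Big(r-\frac{5\rho}4\Big)_+^2\Big\}.$$
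If $r\le4\rho$, monotonicity of $\varphi(r)/r^2$ gives $\varphi(r)\le ar^2/(4\rho^2)$. If $r\ge4\rho$, the second entry of the maximum is at least $Mr^2/26\ge\varphi(r)$. So the growth condition holds.

*Step 3: The trajectories.* Divide time into cycles of $2NT$ instants. A cycle is specified by $\omega\in\{0,\pi\}$ and $s_1,\dots,s_N\in[-S,S]$. We count time from the beginning of the cycle and put $s_0=0$.

On $[0,NT]$, let $Y_t$ interpolate linearly between the values $Y_{jT}=s_j$. Let $\kappa_t=0$ for $t\le T$, and let it then increase linearly to $\kappa_{NT}=1/4$. Set
$$F_t=\Phi(\cdot\,;Y_t,Y_t+\omega,\kappa_t),\qquad F_{NT+t}=F_{NT-t},\qquad 0\le t\le NT.$$
Each cycle begins and ends at $\Phi_0=\Phi(\cdot\,;0,0,0)$, so cycles can be concatenated freely.

In one step, $Y_t$ changes by at most $2S/T$, and $\kappa_t$ changes by at most $1/(4(N-1)T)$. By (19) and (11),
$$\|\theta_t-\theta_{t-1}\|\le\frac{2bS}T+\frac\rho{4(N-1)T}\le\delta,\qquad \sup_{\mathbf x}|F_t-F_{t-1}|\le\frac{7aS^2}T\le\delta\sqrt{M\varepsilon_*}\le\delta g_0.$$
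Thus every such sequence satisfies Assumptions 1–4.

*Step 4: Likelihood ratios.* We show that $\omega$ cannot be recovered by the middle of a cycle. Condition on the history before the cycle and on the random seed of the algorithm. For now, allow any real $\omega$, and let $s_1,\dots,s_N$ be independent centered Gaussian variables with variance $V^2$. They will be truncated in Step 6.

Let $\mathbb P_\omega$ be the resulting law of the measurements in the first half of the cycle. Let $\mathbb P_*$ be their law when $F_t\equiv\Phi_0$. Put $\sigma_v=c_v/\sqrt2$ and $\zeta_t^i=(y_t^i-\Phi_0(\mathbf x_t^i))/\sigma_v$. Then
$$\frac{F_t(\mathbf x)-\Phi_0(\mathbf x)}{\sigma_v}=\boldsymbol\alpha_t^{\mathrm T}\Psi(\mathbf x),$$
where
$$\boldsymbol\alpha_t=\big(Y_t,\;\kappa_t\cos(Y_t+\omega),\;\kappa_t\sin(Y_t+\omega)\big)^{\mathrm T},\qquad \Psi=-\frac a{\sigma_v}\big(\psi(w),\;\sin u\cos w,\;\sin u\sin w\big)^{\mathrm T}.$$

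Write $\Psi_t^i=\Psi(\mathbf x_t^i)$, and call $((j-1)T,jT]$ *block* $j$. Put $\eta=h/V$. In every block, the choice of $T$ gives
$$\Big(\sum_{t,i}\|\Psi_t^i\|^2\Big)^{1/2}\le\frac{4Sa\sqrt{nT}}{\sigma_v}=\frac{M\delta^2T^{5/2}\sqrt n}{12S\sigma_v}\le\nu:=\frac{\eta}{12\sqrt K}. \tag{20}$$

The likelihood ratio of $\mathbb P_\omega$ to $\mathbb P_*$ on the first $m$ blocks is
$$\Xi_m(\omega)=\mathbb E_s\prod_{j\le m}Z_j,\qquad Z_j=\exp\sum_{t\in\text{block }j}\sum_i\Big(\boldsymbol\alpha_t^{\mathrm T}\Psi_t^i\,\zeta_t^i-\tfrac12(\boldsymbol\alpha_t^{\mathrm T}\Psi_t^i)^2\Big).$$
Here the measurements, and hence the measurement points, are held fixed. The function $\Xi_m$ is $2\pi$-periodic, and $\Xi_0=1$.

Let $\mathcal A$ be the event that $\|\sum_t\sum_i\Psi_t^i\zeta_t^i\|\le\eta$ for every initial segment of every block.

*Step 5: On $\mathcal A$, the likelihood is almost independent of $\omega$.* In the integral defining $\Xi_m$, replace $s_j$ by $s_j-\omega$ for all $j\ge1$. Since $\kappa_t=0$ in the first block, $\boldsymbol\alpha_t$ becomes
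$$\tilde{\boldsymbol\alpha}_t=\big(Y_t-\omega\min(t/T,1),\;\kappa_t\cos Y_t,\;\kappa_t\sin Y_t\big)^{\mathrm T}.$$
Let $\tilde Z_j$ be $Z_j$ with $\tilde{\boldsymbol\alpha}_t$ in place of $\boldsymbol\alpha_t$. Then
$$\Xi_m(\omega)=\mathbb E_s\prod_{j\le m}W_j(s_{j-1},s_j),\qquad W_j=\tilde Z_j\exp\Big(\frac{\omega s_j}{V^2}-\frac{\omega^2}{2V^2}\Big). \tag{21}$$
Each $W_j$ is an entire function of $\omega$.

Let $\omega$ be complex with $|\omega|<2K$, and put $X=1+(|s_{j-1}|+|s_j|)/V$. Since $V\ge3K$, we have $\|\tilde{\boldsymbol\alpha}_t\|\le VX$ in block $j$. The total variation of $\tilde{\boldsymbol\alpha}_t$ over the block is at most $2VX$. On $\mathcal A$, summation by parts and (20) bound the modulus of the exponent of $W_j$ by
$$3VX\eta+\tfrac12\nu^2V^2X^2+2hX+2h^2\le6hX^2.$$
Therefore $|W_j-1|\le e^{6hX^2}-1$.

Work in the space $L^2$ of the centered Gaussian measure with variance $V^2$. Regard $W_1$ as a kernel that does not depend on its first argument. By (17), the integral operator with kernel $W_j-1$ has Hilbert–Schmidt norm at most $1/10$. The kernel $e^{6hX^2}$ is also square integrable, so the product in (21) has an integrable majorant. Hence (21) extends $\Xi_m$ analytically to the disc $|\omega|<2K$.

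Define $G_0=1$ and $G_j(s')=\mathbb E_s[G_{j-1}(s)W_j(s,s')]$. Then
$$\Xi_j=\mathbb EG_j,\qquad \|G_j-\Xi_{j-1}\|_{L^2}\le\tfrac1{10}\|G_{j-1}\|_{L^2}.$$
Suppose that $\Xi_{j-1}\ne0$ and $\|G_{j-1}\|_{L^2}\le2|\Xi_{j-1}|$, as is true for $j=1$. It follows that
$$|\Xi_j-\Xi_{j-1}|\le\tfrac15|\Xi_{j-1}|,\qquad \|G_j\|_{L^2}\le\tfrac65|\Xi_{j-1}|\le\tfrac32|\Xi_j|.$$
By induction, every function $\Gamma_j=\Xi_j/\Xi_{j-1}-1$ is analytic in the disc and bounded there by $1/5$.

Since $K>5$, the disc contains the rectangle $|\operatorname{Re}\omega|\le\pi$, $|\operatorname{Im}\omega|\le K$. By the identity theorem, $\Gamma_j(\omega+2\pi)=\Gamma_j(\omega)$ whenever both points lie in the disc. Shift the contour in the integral for the $l$th Fourier coefficient of $\Gamma_j$ to the upper or lower side of the rectangle. The contributions of the vertical sides cancel, so the coefficient has modulus at most $e^{-K|l|}/5$. Consequently,
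$$|\Gamma_j(0)-\Gamma_j(\pi)|\le\frac25\sum_{l\text{ odd}}e^{-K|l|}\le e^{-K}.$$
For real $\omega$, the numbers $1+\Gamma_j$ are real and at least $4/5$. Hence, on $\mathcal A$,
$$|\ln\Xi_N(0)-\ln\Xi_N(\pi)|\le\tfrac54Ne^{-K}=\tfrac1{80}. \tag{22}$$

*Step 6: Testing.* The event $\max_j|s_j|\le S$ has probability at least $1-2Ne^{-K}=0.98$. Fix such values $s_j$ and take $\omega=0$. Then $\zeta_t^i$ equals $\boldsymbol\alpha_t^{\mathrm T}\Psi_t^i$ plus a standard Gaussian innovation.

By (20), the first part contributes at most $(S+1)\nu^2\le\eta/2$ to each sum in the definition of $\mathcal A$. The second part gives a martingale in $\mathbb R^3$ with conditionally Gaussian increments and total conditional variance at most $\nu^2$. By the exponential maximal inequality, a given coordinate exceeds $\eta/4$ in modulus somewhere in a given block with probability at most $2e^{-\eta^2/(32\nu^2)}\le2e^{-K}$. Therefore
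$$\mathbb P_0(\mathcal A)\ge1-0.02-6Ne^{-K}=0.92.$$

By (22),
$$\int\min(d\mathbb P_0,d\mathbb P_\pi)\ge e^{-1/80}\,\mathbb P_0(\mathcal A)\ge0.9.$$
Now condition the prior on $\max_j|s_j|\le S$, which makes the losses admissible. Each of the two laws changes by at most $0.02$ in total variation, so their overlap remains at least $0.86$. If $\omega$ is uniform on $\{0,\pi\}$, every test of $\omega$ errs with probability at least $0.43$.

The sign of the first coordinate of $\hat\theta_{NT}$ is such a test. By (19),
$$\mathbb P\big(\|\hat\theta_{NT}-\theta_{NT}\|\ge0.24\rho\big)\ge0.43.$$

Finally, draw $(\omega,s_1,\dots,s_N)$ from this truncated prior independently for each cycle. Let $\pi_m$ be the probability, given the whole sequence of losses, that the error at the middle of cycle $m$ is at least $0.24\rho$. We have shown that $\mathbb E\pi_m\ge0.43$ for every $m$. Since $\pi_m\le1$, the reverse Fatou lemma gives $\mathbb E\limsup_m\pi_m\ge0.43$. Hence some deterministic admissible sequence satisfies
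$$\limsup_{t\to\infty}\big(\mathbb E\|\hat\theta_t-\theta_t\|^2\big)^{1/2}\ge0.24\sqrt{0.43}\,\rho\ge\frac{\varphi^{-1}(4a)}{30}.$$
Together with (18), this proves Theorem 2. □
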